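# Uniform Error Bounds for Spline Regression with Arbitrarily Many Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimator of Ma, Racine & Yang (2012), which fits tensor-product splines by least squares with kernel weights on the categorical predictors. Their uniform convergence theorem requires a fixed set of cells and asymptotically negligible bandwidths. We prove a finite-sample uniform bound whose constants do not depend on the number of categorical predictors, their numbers of levels, or the nonrandom bandwidths. Suppose that the regression function, the error scale and the density of the continuous predictors are bounded, and that the errors are sub-Gaussian. Let $n_1$ be the local expected kernel weight per basis function. Consider all points at which $n_1$ exceeds a large multiple of $\log n$ and near which the kernel-smoothed design density varies by a bounded factor. Simultaneously at these points, the error is at most a constant times the bias terms plus $(\log n/n_1)^{1/2}$. With only $2+\delta$ error moments there is one additional term. A second bound accounts for the variance reduction due to smoothing, and we exhibit binary designs in which its order, including the logarithmic factor, is attained.

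*Key words and phrases.* B-spline, discrete kernel, empty cells, uniform convergence.

## 1. Background

Data sets often record many categorical attributes alongside a few continuous ones, and then most combinations of attributes, or cells, contain no observation. The kernel of Aitchison & Aitken (1976) addresses this by borrowing observations from similar cells. For its use in kernel regression see Racine & Li (2004), Hall, Li & Racine (2007) and Selk (2022). Ma, Racine & Yang (2012), henceforth MRY, combine it with regression splines, and Ma & Racine (2013) treat additive splines with irrelevant predictors.

Theorem 1 of MRY gives the uniform rate $(K\log n/n)^{1/2}$ for a spline space of dimension $K$. It assumes that the number of cells is fixed, that every cell has conditional probability bounded away from zero, and that the bandwidths vanish quickly. Sample splitting attains the same rate under these conditions, so the theorem does not reach the sparse designs that motivate smoothing.

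For a single least squares spline fit, uniform rates are well understood; see Huang (2003), Belloni, Chernozhukov, Chetverikov & Kato (2015), Chen & Christensen (2015) and Cattaneo, Farrell & Feng (2020). Other losses and function classes are treated by Cattaneo, Feng & Shigida (2024) and Peng (2026). Here, however, each cell has its own weighted fit. We know of two standard ways to control all of them at once.

The first is a union bound over the set $\mathcal D$ of cells. It replaces $\log n$ by $\log n+\log|\mathcal D|$, and is uninformative once there are $n/K$ binary predictors. The second uses the positive definiteness of the kernel and the complexity bound for a reproducing kernel Hilbert ball (Bartlett & Mendelson (2002)). This is free of $|\mathcal D|$, but it gives the order $a^{-1}(K/n)^{1/2}$, where $a$ is the average kernel weight. It is uninformative once $a\le(K/n)^{1/2}$.

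We show that neither loss is necessary. For bounded regression functions and sub-Gaussian errors, and under a local regularity condition on the smoothed design density, the stochastic error is uniformly of order at most $\{K\log n/(na)\}^{1/2}$ whenever that quantity is small. There is no restriction on the number of categorical predictors, and they may be dependent. To our knowledge, no bound of this kind was available. The proof writes each kernel weight function as an average of random functions whose law has small relative entropy with respect to one fixed law.

Section 2 states the upper bound and two lower bounds. Section 3 discusses the smoothing parameters, Section 4 applies the bound to a latent class model, and Section 5 concludes. The appendix contains the proofs.

## 2. Methods and Main Results

We observe $n\ge3$ independent copies $(Y_i,X_i,Z_i)$ of $(Y,X,Z)$, where
$$Y=g(X,Z)+\sigma(X,Z)\varepsilon,\qquad X\in[0,1]^q,\quad Z\in\mathcal D=\prod_{s=1}^r\{0,\dots,c_s-1\}.$$
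For $\lambda\in[0,1]^r$, and with $0^0=1$, the categorical kernel is
$$L(z',z)=\prod_{s=1}^r\lambda_s^{1(z_s'\ne z_s)}.\tag{1}$$
Theorem 1 also holds if the exponent is replaced by $|z_s'-z_s|$ for any ordered predictors.

Let $\mathcal G$ be the tensor-product spline space with order $m_l$ and $N_l$ equally spaced interior knots in coordinate $l$. Its dimension is $K=\prod_l(N_l+m_l)$. Put $h_l=1/(N_l+1)$ and $m=\max_l m_l$. The estimator is
$$\hat g(\cdot,z)\in\arg\min_{s\in\mathcal G}\sum_{i=1}^n\{Y_i-s(X_i)\}^2L(Z_i,z).\tag{2}$$
We hold $q$ and the $m_l$ fixed. The numbers $r,c_s,N_l,\lambda_s$ and the distribution of the data may change with $n$. Our conditions, with a constant $M\ge1$, are as follows.

- **(C1)** $|g|\le M$ and $0\le\sigma\le M$.
- **(C2)** $(X,Z)$ has a density $f(x,z)$ with respect to the product of Lebesgue and counting measure, and $\sum_z f(x,z)\le M$ for all $x$.
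- **(C3)** $E(\varepsilon\mid X,Z)=0$, and one of the following holds.
  - (a) $E(e^{t\varepsilon}\mid X,Z)\le e^{Mt^2}$ for all real $t$. We then set $T_n=1$ and let $\Omega_n$ be the whole sample space.
  - (b) $E(|\varepsilon|^{2+\delta}\mid X,Z)\le M$ for some $\delta>0$. We then set $T_n=(n/\log n)^{1/(2+\delta)}$ and $\Omega_n=\{\sum_i|\varepsilon_i|^{2+\delta}\le M'n\}$ for a fixed $M'>M$.

No lower bound is placed on any cell probability. In case (b), $P(\Omega_n^c)\le M/M'$. If the errors form a single i.i.d. sequence, then almost surely $\Omega_n$ holds for all large $n$.

For $j>0$ define
$$a_j(x,z)=\sum_{z'}L^j(z',z)f(x,z'),\qquad g_\lambda(x,z)=\frac{\sum_{z'}L(z',z)f(x,z')g(x,z')}{a_1(x,z)},$$
the latter where $a_1>0$. Thus $a_1$ and $g_\lambda$ are the kernel-smoothed design density and regression function.

The knots divide $[0,1]^q$ into boxes. Let $d(Q,Q')$ be the maximum-norm distance between the integer indices of two boxes. Given constants $\kappa\ge1$ and $C_1\ge m$, let $U(x)$ be the union of the boxes within distance $\lceil C_1\log n\rceil$ of the box containing $x$. We call $(x,z)$ *regular* if

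- **(R1)** $\kappa^{-1}a_1(x,z)\le a_1(u,z)\le\kappa a_1(x,z)$ for all $u\in U(x)$;
- **(R2)** $n_1(x,z):=n\,a_1(x,z)/K\ge C_1\log n$.

Condition (R1) holds for every $z$ and $\lambda$ if $f(u,z')\le\kappa f(u',z')$ for all $z'$ and all $u,u'\in U(x)$. Condition (R2) counts kernel weight from all cells, so it can hold in a cell of probability zero.

At a regular pair, the two bias terms are
$$b_N=\min_{s\in\mathcal G}\|g(\cdot,z)-s\|_\infty,\qquad b_\lambda=\sup_{u\in U(x)}|g_\lambda(u,z)-g(u,z)|.$$
If the derivatives of $g(\cdot,z)$ of order $p-1$ are Lipschitz, uniformly in $z$, and $1\le p\le\min_l m_l$, then $b_N\le C\sum_lh_l^p$ (Schumaker (2007, Chapter 12)). Suppressing the argument $(x,z)$, we also put
$$n_2=\frac nK\sup_{u\in U(x)}a_2(u,z),\qquad \ell=\log\{e+1/a_1(x,z)\},$$
$$R_1=\sqrt{\frac{\log n}{n_1}}+\frac{T_n\log n}{n_1},\qquad R_2=\big(\sqrt{\log n}+\ell\big)\,\frac{\sqrt{n_2}+T_n\sqrt{\log n}}{n_1}.$$
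By (R2), $a_1\ge1/n$ and hence $1\le\ell\le2\log n$.

**THEOREM 1.** *Assume (C1)–(C3), and fix $\kappa\ge1$ and $A>0$. There are constants $C_1,C_2$, depending only on $\kappa,A,q,m,M$ (and on $\delta,M'$ in case (b)), and an event of probability at least $1-n^{-A}$ with the following property. On its intersection with $\Omega_n$, simultaneously for all regular pairs $(x,z)$, the value $\hat g(x,z)$ is uniquely determined by (2), and*
$$|\hat g(x,z)-g(x,z)|\le C_2\{b_N+b_\lambda+\min(R_1,R_2)\}.\tag{3}$$

*Comments.* Under the assumptions of MRY, $a_1$ is bounded away from zero and infinity, and $K\log n/n\to0$. All pairs are then regular for large $n$, and $b_\lambda\le C\sum_s\lambda_s$. Taking $A=2$ gives
$$\sup_{x,z}|\hat g-g|=O_{a.s.}\Big\{\sum_lh_l^p+\sum_s\lambda_s+\sqrt{K\log n/n}+T_nK\log n/n\Big\}.$$
The last term is dominated by the preceding one in case (a). In case (b) it is dominated when $K=O\{(n/\log n)^{\delta/(2+\delta)}\}$, which is the growth condition of Chen & Christensen (2015).

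The statement in the working paper of MRY has no such term, but some term of this kind is needed. Take $q=m=p=1$, $\lambda=0$, $g=0$, $\sigma=1$ and $K\sim n^{1/2}$. Let $X$, a binary $Z$ and $\varepsilon$ be independent, with $X$ and $Z$ uniform. Let $\varepsilon$ be symmetric, with unit variance and $P(|\varepsilon|>t)\sim ct^{-3}$. Their assumptions hold with $\delta=1/2$. The largest error has order $n^{1/3}$ in probability, and it is averaged with $O_p(n^{1/2})$ others. By symmetry, these do not offset it with probability at least $1/2$. So, with probability bounded away from zero, the uniform error is at least of order $n^{-1/6}$, which exceeds $(K\log n/n)^{1/2}$.

We turn to the sharpness of (3). The *binary design* is the model in which $X$ is uniform on $[0,1]^q$, $Z$ is uniform on $\{0,1\}^r$, $\varepsilon$ is standard normal, the three are independent, $g=0$ and $\sigma=1$. In this design take $m=1$, $\lambda=0$ and $K2^r\asymp n^\beta$ with $0<\beta<1$. The estimates are then $K2^r$ conditionally independent normal means, and their maximum has order $R_1$.

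The bound $R_2$ is better when the weight is spread over many observations. The ratio $\sqrt{n_2}/n_1$ is the usual order of the standard deviation of a weighted mean. One might expect uniformity to cost only a further factor $\sqrt{\log n}$. The next theorem shows that $\ell$ is also needed.

**THEOREM 2.** *In the binary design let every $\lambda_s=(1-\rho)/(1+\rho)$ with $0<\rho\le1$, so that $a_1\equiv a=(1+\rho)^{-r}$. Suppose that*
$$r\rho^2\le1,\qquad r\rho\ge\sqrt{\log n},\qquad na^2/K\ge\log n.\tag{4}$$
*Then $R_2\asymp\ell\sqrt{K/n}$. For any nonrandom $x$, with probability tending to one,*
$$c\,\ell\sqrt{K/n}\le\max_z|\hat g(x,z)|\le\sup_{u,z}|\hat g(u,z)|\le C\ell\sqrt{K/n},$$
*where $c,C>0$ depend only on $q$ and $m$. At any nonrandom sequence of pairs, $\hat g(x,z)=O_p(\sqrt{K/n})$.*

For example, let $K\le n^{1-\beta}$ with $0<\beta<1$, and let $\rho=\beta\log n/(3r)$. For large $n$, (4) holds for every $r\ge\log^2n$. The uniform error then has exact order $(\log n)\sqrt{K/n}$, however large $r$ is.

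The last theorem shows, for general designs, that (R2) cannot be weakened by more than its logarithm if uniform consistency is wanted on sets of non-negligible probability.

**THEOREM 3.** *Assume (C2). Let $\sigma=1$, and let $\varepsilon$ be standard normal and independent of $(X,Z)$. Let $\mathcal F$ be a measurable set of pairs satisfying (R1) and $n_1(x,z)\le\bar n$. Then, with $c>0$ depending only on $\kappa,q,m$,*
$$P\Big\{(X_1,Z_1)\in\mathcal F,\ |\hat g(X_1,Z_1)-g(X_1,Z_1)|\ge\frac c{1+\bar n}\Big\}\ge\frac14P\{(X,Z)\in\mathcal F\}.$$

## 3. Choice of $N$ and $\lambda$

The smoothing bias can also be bounded without reference to $r$. Suppose that
$$|g(x,z)-g(x,z')|\le\sum_s\Delta_s1(z_s\ne z_s'),$$
and take $\lambda_s=e^{-\theta\Delta_s}$ in (1), with $\theta>0$. The right side then equals $\theta^{-1}\log\{1/L(z',z)\}$. Since $t\log(1/t)$ is concave, writing $L=L(Z,z)$ gives
$$|g_\lambda(u,z)-g(u,z)|\le\frac{E\{L\log(1/L)\mid X=u\}}{\theta\,E(L\mid X=u)}\le\frac1\theta\log\frac1{E(L\mid X=u)}.$$
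At a regular pair, $E(L\mid X=u)\ge a_1(x,z)/(\kappa M)$ on $U(x)$. Hence $b_\lambda\le C\ell/\theta$.

In practice $(N,\lambda)$ is chosen from the data. Suppose it is selected, by cross-validation or otherwise, from a nonrandom list of at most $n^B$ candidates. The event $\Omega_n$ is the same for all candidates. Applying Theorem 1 with $A+B$ in place of $A$ shows that (3) holds for all of them at once, and therefore for the selected one. We do not claim that cross-validation minimizes the bound.

## 4. An Application

Let an unobserved class $W$ be $0$ or $1$ with equal probability. Given $W$, let $Z_1,\dots,Z_r$ be independent binary items, each equal to $W$ with probability $0.9$. Let $X$ be independent of $(W,Z)$, with a density bounded away from zero and infinity. Write $\bar z=r^{-1}\sum_sz_s$. Let $g(x,z)=g_0(x)$ if $\bar z\le1/2$, and $g(x,z)=g_1(x)$ otherwise. Here $g_0,g_1$ are fixed functions with Lipschitz derivatives of order $p-1$, where $1\le p\le\min_lm_l$. Put $\mathcal D^*=\{z:\bar z\le0.2\text{ or }\bar z\ge0.8\}$.

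**COROLLARY 1.** *In this model assume (C1), (C3)(a) and $r\ge3\log^2n$. Take $N_l\asymp(n/\log^2n)^{1/(2p+q)}$ and $\lambda_s=e^{-\theta/r}$ with $\theta=\frac32\log(n/K)$. For every $A>0$ and all large $n$, with probability at least $1-n^{-A}$,*
$$\sup_{x\in[0,1]^q,\ z\in\mathcal D^*}|\hat g(x,z)-g(x,z)|\le C\Big(\frac{\log^2n}{n}\Big)^{p/(2p+q)},$$
*where $C$ does not depend on $r$.*

The set $\mathcal D^*$ has at least $2^{\lfloor r/5\rfloor}$ cells, and $P(Z\in\mathcal D^*)\to1$. With probability tending to one no two observations share a cell, so sample splitting is useless. The rate is nevertheless within a logarithmic factor of Stone's (1982) optimal rate for regression on $X$ alone, even if $r$ is far larger than $n$.

## 5. Concluding Remarks

At regular pairs, the uniform stochastic error of the kernel-weighted spline is controlled by the local sums of the kernel weights and of their squares, whatever the number of cells. The factor $\ell$ in $R_2$ cannot in general be reduced, and uniform consistency requires the local kernel weight to diverge. We have treated convergence rates only. The distribution of the maximal error, which would be needed for exact simultaneous confidence bands, is not addressed here.

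## Appendix A

The letters $c,C$ denote positive constants that depend only on the quantities allowed in the statement being proved. They never depend on $C_1$. We write $\|\cdot\|$ for the Euclidean norm and, for a matrix, $\|\cdot\|_\infty$ for the largest absolute row sum. When $z$ is clear, $L_i=L(Z_i,z)$ and $L=L(Z,z)$.

Let $\mathcal B(x)$ be the vector of tensor-product B-splines. They are nonnegative and sum to one. Two boxes in the support of the same B-spline are at distance less than $m$, and each box has volume of order $1/K$.

On a box $Q$ exactly $J=\prod_lm_l$ B-splines are active. Let $\mathbf b_Q(u)$ be the vector of these, multiplied by $1(u\in Q)$. They are linearly independent on $Q$, and only finitely many local knot configurations occur up to rescaling. Therefore
$$cI\preceq K\int\mathbf b_Q\mathbf b_Q^{\mathsf T}\,du\preceq CI.\tag{A.1}$$
In particular, the B-spline coefficients of any $s\in\mathcal G$ are at most $C\|s\|_\infty$ in absolute value.

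The first lemma removes the dependence on $\mathcal D$. Its proof uses the PAC-Bayesian method of McAllester (1999). Gaussian perturbations were used within that method for linear and quadratic forms by Audibert & Catoni (2011), Catoni & Giulini (2017) and Zhivotovskiy (2024). The Euclidean embedding is of the kind studied by Schoenberg (1938). The step specific to our problem is the representation (A.4)–(A.5).

**LEMMA A.1.** *Let $(\xi_i,v_i,Z_i)$ be independent copies of $(\xi,v,Z)$, where $\xi$ and $v\ge0$ are integrable and*
$$E\exp\{\xi w(Z)-vw^2(Z)\}\le\exp\big[E\{\xi w(Z)+vw^2(Z)\}\big]\quad\text{for all }w:\mathcal D\to\mathbb R.\tag{A.2}$$
*Fix a probability distribution $\pi$ on $\mathcal D$, $\gamma\in(0,1]$ and $t>0$. Put*
$$S_\xi(z)=\sum_i\xi_iL_i-nE(\xi L),\qquad V_\gamma(z)=\sum_iv_iL_i^{2-\gamma}+nE(vL^{2-\gamma}),$$
*and $D(z)=-\log\sum_{z'}\pi(z')L(z',z)$. With probability at least $1-2e^{-t}$, for all $z$ with $D(z)<\infty$ and all $\eta>0$,*
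$$|S_\xi(z)|\le2\eta V_\gamma(z)+\eta^{-1}\{8D(z)/\gamma+|\log\eta|+2+t\}.\tag{A.3}$$

*Proof.* For each $s$ with $\lambda_s>0$, let $\psi_s(z)$ be the unit vector of $\mathbb R^{c_s}$ indexed by $z_s$, multiplied by $\{\frac12\log(1/\lambda_s)\}^{1/2}$. For an ordered predictor use instead $\{\log(1/\lambda_s)\}^{1/2}(1(z_s\ge k))_{1\le k<c_s}$. Stack these vectors into $\psi(z)$. Let $\chi(z',z)$ indicate that $z'$ and $z$ agree in all coordinates with $\lambda_s=0$. Then
$$L(z',z)=\chi(z',z)\exp\{-\|\psi(z')-\psi(z)\|^2\}.$$

For a cell $z_0$, a vector $\phi$ and a real number $\tau$, write $\vartheta=(z_0,\phi,\tau)$ and
$$w_\vartheta(z')=\chi(z',z_0)\exp\Big[\tau+\phi^{\mathsf T}\{\psi(z')-\psi(z_0)\}-(1+\tfrac\gamma2)\|\psi(z')-\psi(z_0)\|^2\Big].$$
Let $\Pi$ be the law under which the three components are independent, $z_0\sim\pi$, $\phi\sim N(0,\gamma I)$, and $\tau$ has density $e^{-|\tau|}/2$. Set
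$$\Psi(\vartheta)=\sum_i\{\xi_iw_\vartheta(Z_i)-v_iw_\vartheta^2(Z_i)\}-nE\{\xi w_\vartheta(Z)+vw_\vartheta^2(Z)\}.$$
By (A.2), $Ee^{\Psi(\vartheta)}\le1$. By Fubini's theorem and Markov's inequality, $\int e^\Psi d\Pi\le e^t$ with probability at least $1-e^{-t}$. On this event, Jensen's inequality gives
$$\int\Psi\,d\Pi'\le\mathrm{KL}(\Pi'\|\Pi)+t$$
for every probability law $\Pi'$ under which $\Psi$ is integrable. Here KL denotes relative entropy.

Now fix $z$ and $\eta$, and write $D=D(z)$. Draw independently a cell $z_0$ from $\pi_z(z_0)=e^D\pi(z_0)L(z_0,z)$, a standard normal vector $G$, and $\Upsilon$ uniform on $[0,1]$. With $\Delta=\psi(z)-\psi(z_0)$, put
$$\phi=\sqrt\gamma\,G+(2+\gamma)\Delta,\qquad\tau=\log\eta+\Upsilon-\sqrt\gamma\,G^{\mathsf T}\Delta-(1+\tfrac\gamma2)\|\Delta\|^2,$$
and let $\Pi'$ be the law of $(z_0,\phi,\tau)$.

Since $L(z_0,z)>0$, we have $\chi(z',z_0)=\chi(z',z)$. Completing the square, with $y=\psi(z')-\psi(z)$, gives
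$$w_\vartheta(z')=\eta e^\Upsilon\chi(z',z)\exp\{\sqrt\gamma\,G^{\mathsf T}y-(1+\tfrac\gamma2)\|y\|^2\}.$$
Consequently
$$\int w_\vartheta(z')\,d\Pi'=(e-1)\eta L(z',z),\qquad\int w_\vartheta^2(z')\,d\Pi'=\tfrac12(e^2-1)\eta^2L^{2-\gamma}(z',z).\tag{A.4}$$

We bound the relative entropy by the chain rule.

- The component $z_0$ contributes $\mathrm{KL}(\pi_z\|\pi)=D-E\|\Delta\|^2$. This is at most $D$. It is also nonnegative, so $E\|\Delta\|^2\le D$.
- The component $\phi$, given $z_0$, contributes $(2+\gamma)^2E\|\Delta\|^2/(2\gamma)\le9D/(2\gamma)$.
- Given $(z_0,\phi)$, the variable $\tau$ is uniform on an interval of length one. It contributes $\log2+E|\tau|\le\log2+|\log\eta|+\frac12+\sqrt D+\frac32D$.

Using $\sqrt D\le(1+D)/2$, we obtain
$$\mathrm{KL}(\Pi'\|\Pi)\le8D/\gamma+|\log\eta|+2.\tag{A.5}$$
By (A.4), $\int\Psi\,d\Pi'=(e-1)\eta S_\xi(z)-\frac12(e^2-1)\eta^2V_\gamma(z)$. Dividing by $(e-1)\eta$ proves the upper bound on $S_\xi(z)$. Condition (A.2) also holds for $-\xi$, which gives the lower bound. □

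Condition (A.2) holds with $v=\xi^2/2$ whenever $E\xi^2<\infty$, because $e^{y-y^2/2}\le1+y+y^2/2$ for all real $y$; compare Delyon (2009). For $y\ge0$ this follows from $y-y^2/2\le\log(1+y)$, and for $y\le0$ from $e^y\le1+y+y^2/2$.

For a box $Q$, let $\Xi_Q$ consist of the variables
$$B(X)B'(X),\qquad B(X)g(X,Z),\qquad B(X)\sigma(X,Z)\varepsilon,$$
where $B,B'$ range over the components of $\mathbf b_Q$.

**LEMMA A.2.** *Under (C1)–(C3), there is an event of probability at least $1-n^{-A}/2$ on whose intersection with $\Omega_n$ the following holds. For every regular $(x,z)$, every box $Q\subset U(x)$ and every $\xi\in\Xi_Q$,*
$$|S_\xi(z)|\le Cn_1\min(R_1,R_2).$$
*For $\xi=B(X)B'(X)$, also $|S_\xi(z)|\le C(n_1\log n)^{1/2}$.*

*Proof.* We may assume that a regular pair exists, so that $K\le Mn$. Write $1_Q=1(X\in Q)$. Consider each box with $P(X\in Q)>0$ and each $\gamma=1/k$ with $1\le k\le\lceil2\log n\rceil$. With $\pi$ the law of $Z$ given $X\in Q$, we apply Lemma A.1 in two ways.

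(i) We apply it to each $\xi\in\Xi_Q$, with parameter $\gamma$. We take $v=\xi^2/2$, except for the third kind of variable in case (C3)(a). There we take $v=M^31_Q$, and (A.2) follows by conditioning on $(X,Z)$.

(ii) We apply it with parameter $1$ to the kernel $L^{2-\gamma}$, which is the categorical kernel with bandwidths $\lambda_s^{2-\gamma}$. The variable is $\zeta=1_Q$ or $\zeta=1_QT_n^{-2}\varepsilon^21(|\varepsilon|\le T_n)$, and $v=\zeta^2/2$.

There are at most $Cn^2$ applications. With $t=C\log n$, they all hold with probability at least $1-n^{-A}/2$.

Fix a regular pair and $Q\subset U(x)$. By (R1) and (C2), $E(L\mid X\in Q)\ge a_1(x,z)/(\kappa M)$. Hence $D(z)\le C\ell$ in (i). By Jensen's inequality, the value of $D(z)$ in (ii) is at most twice that in (i).

In (ii) take $\eta=1/2$ and use $\zeta^2\le\zeta$. Rearranging (A.3) gives
$$\sum_i\zeta_iL_i^{2-\gamma}\le3nE(\zeta L^{2-\gamma})+C\log n.$$
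In case (b), where the truncation level is that of Einmahl & Mason (2005), we also have on $\Omega_n$
$$\sum_i\varepsilon_i^21(|\varepsilon_i|>T_n)\le M'nT_n^{-\delta}=M'T_n^2\log n.$$
It follows that, in every application (i),
$$V_\gamma(z)\le C\Big\{n\int_Qa_{2-\gamma}(u,z)\,du+T_n^2\log n\Big\}.\tag{A.6}$$
For variables of the first kind, (A.6) holds with $T_n$ replaced by $1$.

For $\gamma=1$, the integral term in (A.6) is at most $Cn_1$. Next take $\gamma=1/\lceil\ell\rceil$ and put $\bar a_2=\sup_{U(x)}a_2(\cdot,z)$. The Cauchy–Schwarz inequality gives $\bar a_2\ge a_1^2(x,z)/M$. By Hölder's inequality, for $u\in U(x)$,
$$a_{2-\gamma}(u,z)\le M^{\gamma/2}\bar a_2^{1-\gamma/2}\le\bar a_2\{M/a_1(x,z)\}^\gamma\le eM\bar a_2.$$
For this $\gamma$ the integral term is therefore at most $Cn_2$.

Thus $V_\gamma(z)\le C\bar V$ and $8D(z)/\gamma+2+t\le C\Lambda$, where in the two cases
$$(\bar V,\Lambda)=(n_1+T_n^2\log n,\ \log n)\quad\text{and}\quad(\bar V,\Lambda)=(n_2+T_n^2\log n,\ \ell^2+\log n).$$
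Take $\eta=(\Lambda/\bar V)^{1/2}$. Both $\bar V$ and $\Lambda$ lie in $[1,Cn]$, so $|\log\eta|\le C\log n\le C\Lambda$. Now (A.3) gives $|S_\xi(z)|\le C(\bar V\Lambda)^{1/2}$. This is at most $Cn_1R_1$ in the first case and $Cn_1R_2$ in the second. The last assertion follows from the first case with $T_n$ replaced by $1$, since $n_1\ge\log n$. □

The next lemma is deterministic. It adapts the energy argument for the decay of finite element projections; see Crouzeix & Thomée (1987) and Diening, Storn & Tscherpel (2020).

**LEMMA A.3.** *Let $W_i\ge0$, and let $\hat s$ minimize $\sum_iW_i\{y_i-s(X_i)\}^2$ over $\mathcal G$. Put*
$$G_Q=\sum_iW_i\mathbf b_Q(X_i)\mathbf b_Q(X_i)^{\mathsf T},\qquad\mathbf t_Q=\sum_iW_i\mathbf b_Q(X_i)y_i.$$
*Fix a box $Q_0$ and an integer $H\ge m$. Suppose that the eigenvalues of $G_Q$ lie in $[\nu/\Gamma,\Gamma\nu]$ whenever $d(Q,Q_0)\le H$, where $\nu>0$ and $\Gamma\ge1$. Then, with $c,C$ depending only on $\Gamma,q,m$,*
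$$\sup_{Q_0}|\hat s|\le\frac C\nu\max_{d(Q,Q_0)\le H}\|\mathbf t_Q\|+Ce^{-cH}\Big(\frac1\nu\sum_iW_iy_i^2\Big)^{1/2}.$$

*Proof.* Define $\alpha>0$ by $e^{\alpha m}-1=1/(2\Gamma^2)$. Put
$$\omega_Q=\exp[-\alpha\min\{d(Q,Q_0),H-m\}],\qquad\omega_*=e^{-\alpha(H-m)}.$$
Write $\hat s=\sum_j\beta_j\mathcal B_j$. For each $j$ choose a box $Q_j$ in the support of $\mathcal B_j$, and set $\tilde s=\sum_j\omega_{Q_j}\beta_j\mathcal B_j$. Let $\beta_Q$ and $\tilde\beta_Q$ be the vectors of coefficients of $\hat s$ and $\tilde s$ that are active on $Q$. Then
$$\|\tilde\beta_Q-\omega_Q\beta_Q\|\le\omega_Q\|\beta_Q\|/(2\Gamma^2).$$

The normal equations give $\sum_iW_i\{y_i-\hat s(X_i)\}\tilde s(X_i)=0$. A box with $d(Q,Q_0)\le H$ contributes to this sum
$$\mathbf t_Q^{\mathsf T}\tilde\beta_Q-\beta_Q^{\mathsf T}G_Q\tilde\beta_Q\le\omega_Q\Big(2\|\mathbf t_Q\|\|\beta_Q\|-\frac\nu{2\Gamma}\|\beta_Q\|^2\Big)\le\omega_Q\Big(\frac{4\Gamma}\nu\|\mathbf t_Q\|^2-\frac\nu{4\Gamma}\|\beta_Q\|^2\Big).$$
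On all other boxes $\tilde s=\omega_*\hat s$. Since $(y-s)s\le y^2/4$, they contribute at most $\omega_*\sum_iW_iy_i^2/4$ in total. As $\omega_{Q_0}=1$, we conclude that
$$\frac\nu{4\Gamma}\|\beta_{Q_0}\|^2\le\frac{4\Gamma}\nu\sum_{d(Q,Q_0)\le H}\omega_Q\|\mathbf t_Q\|^2+\frac{\omega_*}4\sum_iW_iy_i^2.$$
The weights $\omega_Q$ in this sum total at most $e^{\alpha m}\sum_Qe^{-\alpha d(Q,Q_0)}\le C$. Finally, $|\hat s|\le\|\beta_{Q_0}\|$ on $Q_0$. □

*Proof of Theorem 1.* By Markov's inequality, $\sum_i\varepsilon_i^2\le Cn^{A+1}$ with probability at least $1-n^{-A}/2$. We work on the intersection of this event, the event of Lemma A.2, and $\Omega_n$.

Fix a regular pair $(x,z)$. Let $s_z\in\mathcal G$ attain $b_N$. Then $\|s_z\|_\infty\le2M$, so its coefficients are bounded by a constant. We apply Lemma A.3 with
$$W_i=L_i,\quad y_i=Y_i-s_z(X_i),\quad\hat s=\hat g(\cdot,z)-s_z,\quad\nu=n_1,\quad H=\lceil C_1\log n\rceil,$$
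and with $Q_0$ the box containing $x$.

Let $Q\subset U(x)$. By (R1) and (A.1), the matrix $EG_Q=n\int\mathbf b_Q\mathbf b_Q^{\mathsf T}a_1(u,z)\,du$ has eigenvalues in $[cn_1,Cn_1]$. By Lemma A.2 and (R2), the entries of $G_Q-EG_Q$ are at most $CC_1^{-1/2}n_1$ in absolute value. For large $C_1$, the eigenvalue condition therefore holds with a $\Gamma$ that does not depend on $C_1$.

The difference of two solutions of (2) is a least squares fit to zero responses. By Lemma A.3 it vanishes on $Q_0$, which proves uniqueness.

Each component of $\mathbf t_Q-E\mathbf t_Q$ is a linear combination of the sums $S_\xi(z)$, $\xi\in\Xi_Q$, with bounded coefficients. Moreover,
$$\|E\mathbf t_Q\|=\Big\|n\int_Q\mathbf b_Q(u)\{g_\lambda(u,z)-s_z(u)\}a_1(u,z)\,du\Big\|\le Cn_1(b_N+b_\lambda).$$
Lemmas A.2 and A.3 now give
$$|\hat g(x,z)-s_z(x)|\le C\{b_N+b_\lambda+\min(R_1,R_2)\}+Cn^{-cC_1+(A+1)/2}.$$
For large $C_1$ the last term is at most $C/n$. It can be absorbed because $\min(R_1,R_2)\ge1/n_1\ge1/(Mn)$. Since $|s_z(x)-g(x,z)|\le b_N$, (3) follows. □

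*Proof of Theorem 2.* Since $\rho/2\le\log(1+\rho)\le\rho$, we have $\ell\asymp r\rho\to\infty$ and $a\to0$. Also $a_2=a^2(1+\rho^2)^r\in[a^2,ea^2]$. By (4), $n_2\ge\log n$ and $n_1\ge a^{-1}\log n$. So all pairs are regular for large $n$, and $R_2\asymp\ell\sqrt{K/n}$. Both bias terms vanish, and the upper bound follows from Theorem 1.

We next linearize the estimator. The matrix $\mathbf V=E\{\mathcal B(X)\mathcal B(X)^{\mathsf T}\}$ is a Kronecker product of univariate Gram matrices, which are banded with eigenvalues of order $h_l$. The inverse of a band matrix with bounded bandwidth, norm and inverse norm has geometrically decaying entries (Demko (1977)). Hence $\|\mathbf V^{-1}\|_\infty\le CK$.

Put $\hat{\mathbf V}_z=(na)^{-1}\sum_iL_i\mathcal B(X_i)\mathcal B(X_i)^{\mathsf T}$ and $\mathbf u_z=(na)^{-1}\sum_iL_i\mathcal B(X_i)\varepsilon_i$. By Lemma A.2, with probability tending to one, for all $z$,
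$$\|\hat{\mathbf V}_z-\mathbf V\|_\infty\le C\sqrt a/K,\qquad\|\mathbf u_z\|_\infty\le CR_2/K.$$
A Neumann series then gives $\|\hat{\mathbf V}_z^{-1}-\mathbf V^{-1}\|_\infty\le CK\sqrt a$. With $F(z)=\mathcal B(x)^{\mathsf T}\mathbf V^{-1}\mathbf u_z$, we obtain
$$\max_z|\hat g(x,z)-F(z)|\le C\sqrt a\,\ell\sqrt{K/n}=o(\sqrt{K/n}).\tag{A.7}$$

Recode the categories as $\pm1$. Put $k(u)=\mathcal B(x)^{\mathsf T}\mathbf V^{-1}\mathcal B(u)$ and $\varphi_i=k(X_i)\varepsilon_i/n$. Then
$$F(z)=\sum_i\varphi_i\prod_{s=1}^r(1+\rho Z_{is}z_s).$$
We have $|k|\le CK$ and $Ek^2(X)=\mathcal B(x)^{\mathsf T}\mathbf V^{-1}\mathcal B(x)\asymp K$. Thus $EF^2(z)\le CK/n$, which with (A.7) proves the pointwise assertion. Since $K/n\to0$, Chebyshev's inequality and the normal tail bound show that, with probability tending to one,
$$\|\varphi\|\ge c\sqrt{K/n},\qquad\max_i|\varphi_i|/\|\varphi\|\le C\sqrt{K\log n/n}\le Ca.\tag{A.8}$$

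Condition on a vector $\varphi$ satisfying (A.8). The $Z_{is}$ remain independent random signs. Almost surely, no sum $\sum_i\pm\varphi_i$ vanishes. Define
$$z_s^*=\operatorname{sign}\Big(\sum_i\varphi_iZ_{is}\Big),\qquad\mu_i=E(Z_{is}z_s^*)=\operatorname{sign}(\varphi_i)\,P\Big\{\Big|\sum_{j\ne i}\varphi_jZ_{js}\Big|<|\varphi_i|\Big\}.$$
The Berry–Esseen theorem and (A.8) give $\max_i|\mu_i|\le Ca$. Khintchine's inequality gives $\sum_i\varphi_i\mu_i=E|\sum_i\varphi_iZ_{i1}|\ge\|\varphi\|/\sqrt3$.

The vectors $(Z_{is}z_s^*)_{i\le n}$ are independent across $s$. Since $\varphi_i\mu_i\ge0$, and $(1+y)^r-(1-y)^r\ge2ry$ for $y\ge0$,
$$E\{F(z^*)-F(-z^*)\}=\sum_i\varphi_i\{(1+\rho\mu_i)^r-(1-\rho\mu_i)^r\}\ge\frac2{\sqrt3}\,r\rho\|\varphi\|.\tag{A.9}$$

To bound the variances, fix a sign and put $\alpha_i=1\pm\rho\mu_i$. The second moment matrix of $(1\pm\rho Z_{is}z_s^*)_{i\le n}$ is
$$\alpha\alpha^{\mathsf T}+\rho^2(I-\mu\mu^{\mathsf T})\preceq\alpha\alpha^{\mathsf T}+\rho^2I.$$
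By the Schur product theorem, entrywise $r$th powers preserve the order between positive semidefinite matrices. Therefore
$$\operatorname{Var}F(\pm z^*)\le\sum_i\varphi_i^2(\alpha_i^2+\rho^2)^r\le\|\varphi\|^2\exp(Cr\rho a+2r\rho^2)\le C\|\varphi\|^2,$$
where we used $r\rho a\le2a\log(1/a)\le1$.

As $r\rho\to\infty$, (A.9) and Chebyshev's inequality give $\max_z|F(z)|\ge r\rho\|\varphi\|/2$ with probability tending to one. Together with (A.7) and (A.8), this proves the lower bound. □

*Proof of Theorem 3.* Condition on $(X_1,Z_1)=(x,z)\in\mathcal F$. Choose a B-spline $B$ with $B(x)\ge1/J$. It vanishes outside $U(x)$, so (R1) gives $E\sum_{i\ge2}L_iB^2(X_i)\le C\bar n$. With probability at least $1/2$, this sum is at most $2C\bar n$.

Since $L_1=1$, the fitted value $\hat g(x,z)$ is unique. The coefficient of $Y_1$ in it is the first diagonal entry of the orthogonal projection onto $\{(L_i^{1/2}s(X_i))_{i\le n}:s\in\mathcal G\}$. On the event above, this entry is at least
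$$\frac{B^2(x)}{\sum_iL_iB^2(X_i)}\ge\frac{J^{-2}}{1+2C\bar n}.$$
Given everything except $\varepsilon_1$, the estimation error is normal with standard deviation at least this large. A normal variable with any mean exceeds half its standard deviation in absolute value with probability greater than $1/2$. Integrating over $\mathcal F$ completes the proof. □

*Proof of Corollary 1.* Let $\bar z\le0.2$; the case $\bar z\ge0.8$ is treated in the same way. Given $W=w$, the fraction of coordinates in which $Z$ differs from $z$ has mean $\mu_w$, where $\mu_0=0.1+0.8\bar z\le0.26$ and $\mu_1=1-\mu_0\ge0.74$. By Jensen's inequality and Hoeffding's lemma,
$$e^{-j\theta\mu_w}\le E(L^j\mid W=w)\le e^{-j\theta\mu_w+j^2\theta^2/(8r)},\qquad j=1,2.$$
Since $r\ge\theta^2$, it follows that $a_1\asymp e^{-\theta\mu_0}\ge(K/n)^{0.39}$ and $a_2\asymp a_1^2$. Hence $n_1\ge c(n/K)^{0.61}$ and $n_2\ge c(n/K)^{0.22}$. For large $n$, all the pairs in question are regular, and $R_2\le C(\log n)\sqrt{K/n}$.

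Hoeffding's inequality gives $P(\bar Z\ge1/2\mid W=0)\le e^{-0.32r}$. Therefore
$$b_\lambda\le Ce^{\theta\mu_0}\big(e^{-\theta\mu_1}+e^{-0.32r}\big)\le Ce^{-0.48\theta}=C(K/n)^{0.72}.$$
Theorem 1 now bounds the error by $C\{\sum_lh_l^p+(\log n)\sqrt{K/n}\}$. The choice of $N_l$ gives the stated rate. □
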